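# A Sharp Bandwidth Threshold for False Contours in Mean-Shift Segmentation of Noisy Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift in the joint space of position and intensity tends to cut smooth shading into steps. We find the spatial bandwidth $h$ at which this begins as the number of pixels $n$ grows. The image $r$ is smooth apart from jumps along disjoint smooth curves, and the noise is i.i.d., symmetric and strictly unimodal. The kernel is smooth and compactly supported, and the intensity bandwidth is fixed. We prove that noise acts like dry friction: a pixel slides down the gradient of $|\nabla r|^2$ until $|\nabla^2r\,\nabla r|$ falls to an explicit level. If $a_*=\sup|\nabla^2r\,\nabla r|>0$, the critical bandwidth is

$$h_c=\Big(\frac{\sigma^2\log n}{4\beta^2a_*^2\,n}\Big)^{1/8},$$

where $\sigma$ and $\beta$ are explicit in the kernel and the noise law. For bounded noise and a small fixed merging tolerance, this threshold is sharp. If $n^{-1/2+c}\le h\le(1-c)h_c$ for some $c>0$, the true regions are recovered outside an arbitrarily thin band around the edges. If $h=\kappa h_c$ with fixed $\kappa>1$, every nonconstant smooth image receives a false boundary. Both statements hold with probability tending to one.

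## 1. Introduction

This paper asks which bandwidths make mean shift segment a noisy, piecewise smooth image correctly. The method [6, 8] treats pixels as points in position-intensity space and moves each one uphill on a Parzen window estimate. Neighbouring pixels are then joined if they arrive at nearby places.

Singh and Ahuja [11] modelled the image as a regression function plus noise. They chose the bandwidths to minimize a bound on the mean square error of the density estimate, which gives the order $n^{-1/7}$. In their experiments ramps were cut into steps, and spurious regions appeared on blurred edges. They suggested that ramps can be handled only by building image gradients into the density model itself.

Earlier theory falls into three groups. (A) The consistency results for modal clustering [1, 2, 5] concern densities with nondegenerate modes. The density of an image, $f(I-r(t))$, is a ridge of constant height, so they do not apply. (B) Buades, Coll and Morel [3] traced the staircasing of neighbourhood filters to a deterministic small-window expansion, and removed it by local linear regression. (C) Garreau [9] studied the related quickshift algorithm on noisy flat patches and sharp edges. None of these works tells us when a ramp breaks.

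Two observations lead to the answer. (1) Smoothing lowers the ridge where the image is steep, so pixels drift toward flatter places. (2) Noise creates rare local maxima on the ridge, and one of these is enough to stop a pixel. A false contour forms when a pixel can cross of order $1/h$ windows without meeting one.

Under the assumptions of Section 2, our contributions are the following.

1. We identify the limit of the mean-shift filter, and the exact exponent of the distance a drifting pixel travels before noise stops it (Theorem 1).
2. For bounded noise and a fixed merging tolerance, we prove recovery of the regions below $h_c$, and false boundaries in smooth images at any fixed multiple above it (Theorem 2).
3. We obtain a plug-in bandwidth rule aimed at the segmentation itself (Section 4.2).

In this setting, therefore, ramps need no change to the density model. Our merging tolerance is larger than the one in [11], which shrinks with the bandwidth.

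The drift computation is of the kind made in [3]. Pinning by disorder is a familiar picture in physics [7]. Our proofs also borrow local modification of a configuration from percolation [4], and the idea that long curves of small gradient are unlikely from [10].

Section 2 gives the model and Section 3 analyzes the trajectories. Section 4 treats segmentation and bandwidth selection. Section 5 applies the results to ramps and blurred edges, and Section 6 concludes.

## 2. Model

The pixels $t_i$ form a $\sqrt n\times\sqrt n$ lattice on the unit torus, and

$$I_i=r(t_i)+\varepsilon_i .$$

**(A1)** The edge set $\Gamma$ is a finite, possibly empty, union of disjoint smooth simple closed curves. The function $r$ is smooth off $\Gamma$ and extends smoothly to $\Gamma$ from each side. Its one-sided limits $r_+,r_-$ differ at every point of $\Gamma$. The *regions* are the components of the complement of $\Gamma$.

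**(A2)** The $\varepsilon_i$ are i.i.d. with all moments finite. Their density $f$ is bounded, even, strictly decreasing on $[0,\varepsilon_{\max})$ and zero beyond, where $0<\varepsilon_{\max}\le\infty$. This includes the generalized Gaussian laws used in [11], and their truncations.

**(A3)** The profile $k$ is convex, $C^6$, positive on $[0,1)$ and zero on $[1,\infty)$. An example is $k(v)=(1-v)_+^7$.

The intensity bandwidth is fixed, and we take it as the unit of intensity. We measure position in windows, $x=t/h$, and put $N=nh^2$ and $z_i=(t_i/h,I_i)$. For $z=(x,y)$ let

$$F(z)=\frac1N\sum_ik(|z-z_i|^2),\qquad D(z)=-\frac1N\sum_ik'(|z-z_i|^2).$$

Mean shift replaces $z$ by the weighted mean $z^+=z+\nabla F(z)/(2D(z))$. A step has length at most 1 and uses only pixels at spatial distance less than 1. Convexity of $k$ gives $D\ge F$ and the ascent inequality of [6]:

$$F(z^+)-F(z)\ge D(z)\,|z^+-z|^2. \tag{1}$$

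Hence the steps of the trajectory started at $z_i$ tend to zero, and its limit points are critical points of $F$. The *output* $(\hat t_i,\hat I_i)$ is one such limit point, in image units, selected from the trajectory by any measurable rule.

**Constants.** For $s\in\mathbb R^2$ define

$$m(s,u)=E\,k(|s|^2+(u-\varepsilon)^2),\qquad \psi(u)=\int m(s,u)\,ds,\qquad \chi(u)=\int s_1^2\,m(s,u)\,ds,$$

$$\beta=-\chi''(0),\qquad \sigma^2=\int \operatorname{Var}\big[2s_1k'(|s|^2+\varepsilon^2)\big]\,ds .$$

Both $\psi$ and $\chi$ have the form $g*f$, where $g$ is even, $g'<0$ on some interval $(0,l)$, and $g=0$ beyond $l$. For any such convolution, (A2) gives

$$(g*f)'(u)=\int_0^lg'(v)[f(u-v)-f(u+v)]\,dv<0\quad\text{if }u>0\text{ and }g*f(u)>0. \tag{2}$$

Also $(g*f)''(0)=-2\int_0^l g'\,df<0$. Thus $\psi''(0)<0$ and $\beta>0$.

**Drift and friction.** Off $\Gamma$ put

$$b=-\nabla^2r\,\nabla r=-\tfrac12\nabla|\nabla r|^2,\qquad a=|b|,\qquad a_*=\sup a,$$

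$$\Lambda=\beta\sqrt n\,h^4,\qquad \mu_n=\frac{\sigma\sqrt{2\log(1/h)}}{\Lambda}.$$

**(A4)** We have $h\ge n^{-1/2+c}$ for some $c>0$, and $\mu_n\to\mu\in(0,\infty]$.

We call $\mu$ the *friction level*, and write $\theta(t)=(a(t)/\mu)^2$. Under (A4), $h=O((\log n/n)^{1/8})$ and $\Lambda=O(\sqrt{\log n})$. The choice $h=\kappa h_c$ gives $\mu=a_*/\kappa^4$.

**Conventions.** Put $\varepsilon_0=\varepsilon_{\max}$ if this is finite, and otherwise fix any $\varepsilon_0>0$. Pixel $i$ is *regular* if $|\varepsilon_i|\le\varepsilon_0$. A probability is *negligible* if it is smaller than every power of $1/n$. Constants $c,C$ do not depend on $n$, and all $o(1)$ terms are uniform in position.

## 3. Analysis

**Theorem 1.** *Assume (A1)–(A4). Fix $t\notin\Gamma$, and let $(\hat t,\hat I)$ be the output of the pixel nearest to $t$.*

*(a) Suppose $a(t)<\mu$. For every $\delta>0$, with probability tending to one,*
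$$|\hat t-t|\le h^{1-\theta(t)-\delta},\qquad\text{and, if }\theta(t)>0,\qquad|\hat t-t|\ge h^{1-\theta(t)+\delta}.$$

*(b) Suppose $a(t)\ge\mu$. Let $\gamma'=b(\gamma)$ with $\gamma(0)=t$, and suppose that $\gamma$ enters $\{a<\mu\}$ without meeting $\Gamma$. Put*
$$s_-=\inf\{s\ge0:a(\gamma(s))\le\mu\},\qquad s_+=\inf\{s\ge0:a(\gamma(s))<\mu\}.$$
*Then the distance from $\hat t$ to $\gamma([s_-,s_+])$ tends to zero in probability.*

*In both cases $\hat I-r(\hat t)\to0$ in probability.*

The arc in (b) is a single point when $\gamma$ first meets $\{a=\mu\}$ transversally. The hypothesis on $\gamma$ is automatic if $\Gamma=\emptyset$, since $|\nabla r|^2/2$ decreases along $\gamma$ at rate $a^2$.

### 3.1. Motion along the ridge

Write $x_i=t_i/h$ and $\xi(s,\varepsilon)=k(|s|^2+\varepsilon^2)-m(s,0)$. Define a noise field, a potential and a force by

$$G(x)=\frac1{\sqrt N}\sum_i\xi(x-x_i,\varepsilon_i),\qquad \Phi(x)=-\frac{\Lambda}{2h}|\nabla r(hx)|^2+G(x),$$

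$$V(x)=\nabla\Phi(x)=\Lambda b(hx)+\nabla G(x).$$

The limiting covariance of $G$ is

$$K(x)=\int E[\xi(s,\varepsilon)\xi(s+x,\varepsilon)]\,ds.$$

It is radial and vanishes for $|x|\ge2$. With subscripts denoting derivatives, $-K_{11}(0)=\sigma^2$. The integrand is the covariance of two nonincreasing functions of $\varepsilon^2$. It is therefore nonnegative, and it is positive when $|s|,|s+x|<1$. So $K>0$ on $\{|x|<2\}$, and $\sigma>0$.

Call $x$ *interior* if its distance from $\Gamma/h$ is at least 2. Let $\mathcal G$ be the event on which:

- $\sqrt N(F-EF)$ and $G$, their derivatives of order at most 2, and $\sqrt N(D-ED)$ are everywhere bounded by $\log n$;
- at interior $x$, the function $\sqrt N(F-EF)(x,r(hx))-G(x)$ and its gradient are bounded by $h\log n$.

Each quantity is a sum of $O(N)$ independent centred terms. These have size $O(N^{-1/2})$ in the first item and $O(hN^{-1/2})$ in the second. Also, $\max|\varepsilon_i|>n$ has negligible probability. Hoeffding's inequality on a net of polynomial size shows that $P(\mathcal G^c)$ is negligible.

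On $\mathcal G$, every regular pixel satisfies $F(z_i)\ge\psi(\varepsilon_i)/2-o(1)\ge c_0>0$. Here we count only the part of the window on the pixel's own side of $\Gamma$. By (1), $F\ge c_0$ along its whole trajectory.

Call an iterate *relaxed* if it and its $\lceil\log^2n\rceil$ predecessors are interior. Put $D_0=-\int Ek'(|s|^2+\varepsilon^2)\,ds$ and $\eta=1/(2D_0\sqrt N)$.

**Lemma 1.** *On $\mathcal G$, consider the trajectory of a regular pixel. Every spatial step from an interior iterate has length $O(n^{-c})$. At a relaxed iterate $z=(x,y)$ we have $y=r(hx)+o(1)$ and*

$$x^+-x=\eta\,(V(x)+o(1)), \tag{3}$$

$$\sqrt N\,(F(z)-\psi(0))=\Phi(x)+o(1),\qquad \sqrt N\,(F(z^+)-F(z))\ge\frac{|x^+-x|^2}{3\eta}. \tag{4}$$

*Proof.* Use the coordinate $u=y-r(hx)$, and put $t=hx$. By the midpoint rule, $EF$ agrees up to $O(1/N)$, with two derivatives in $(x,u)$, with

$$\int m\big(s,\,u-r(t+hs)+r(t)\big)\,ds.$$

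For fixed $t$ this integral is even in $h$. It therefore equals

$$\psi(u)+\frac{h^2}2\big(|\nabla r(t)|^2\chi''(u)-\Delta r(t)\chi'(u)\big)+O(h^4), \tag{5}$$

and the expansion may be differentiated twice in $(t,u)$.

Let $\omega=N^{-1/2}\log n$ and $w=F_y$. By (A4), $h^3=O(\omega)$. Hence

$$F=\psi(u)+o(1),\qquad w=\psi'(u)+O(h^2+\omega),\qquad \nabla_xF=O(\omega+h|w|),$$

$$F_{yy}=\psi''(u)+o(1),\qquad \nabla_xF_y=O(h+\omega).$$

Since $D\ge c_0$, the bound on spatial steps follows.

Fix a small $u_0>0$. While $|u|\ge u_0$, inequality (2) and $F\ge c_0$ bound $|w|$ from below. Each such step raises $F$ by a constant, so $|u|<u_0$ after $O(1)$ interior steps. Monotonicity of $F$ then keeps $|u|\le2u_0$.

Convexity of $k$ gives $-2D_0\le\psi''(0)<0$. For small $u_0$, the mean value theorem therefore yields

$$|w^+|\le(1-c)|w|+C(h+\omega)(\omega+h|w|).$$

After $O(\log n)$ more steps, $|w|\le\omega$ and $u=O(h^2+\omega)$.

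The spatial gradient at fixed $y$ now differs from the one at fixed $u$ by $O(h\omega)$. Use (5), $\chi'(0)=0$ and the definition of $\mathcal G$. They give $\sqrt N\,\nabla_xF=V+O(n^{-c})$ and $D=D_0+O(n^{-c})$. Since $V=O(\log n)$, this proves (3).

The error in the first part of (4) is of order $\sqrt N(u^2+h^4+1/N)+(|u|+h)\log n=o(1)$. The second part follows from (1). ∎

### 3.2. Pinning

**Proposition 1.** *Let $Z$ be compact and disjoint from $\Gamma$, and let $\max_Z\theta<\theta_1<1$. With probability $1-O(1/n)$, no trajectory of a regular pixel visits a point of $Z$ at distance more than $h^{1-\theta_1}$ from its start. Distances here are in image units.*

A trajectory depends on the noise, so counting local maxima does not prove this. We instead alter the noise just ahead of the trajectory so as to capture it, and compute the cost.

For a point $p$, we use two kinds of linear functional:

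$$\ell(g)=-\partial_eg(p)\quad(|e|=1),\qquad\text{or}\qquad \ell(g)=\int_{B(p,R-2)}g\quad(5\le R\le10).$$

Put $X=\ell(G)$ and $H(x)=\ell(K(x-\cdot))$.

**Lemma 2.** *Let $0\le\alpha=O(\sqrt{\log n})$. There is a noise array $\varepsilon'$, coupled to $\varepsilon$, that differs from it only at pixels on which $X$ depends. Outside a negligible event, $\varepsilon'\in\mathcal G$ and its field $G'$ satisfies*
$$\|G'-G-\alpha H\|_{C^1}=o(1).$$
*For every event $\mathcal B$ and constant $M'$, up to a negligible additive term,*
$$P(\varepsilon'\in\mathcal B,\ |X|\le M')\le\exp\big(\tfrac12\alpha^2\ell(H)+\alpha(M'+1)+1\big)\,P(\varepsilon\in\mathcal B). \tag{6}$$

*Proof.* Write $X=N^{-1/2}\sum\zeta_i(\varepsilon_i)$, with $O(N)$ bounded centred terms. Give $\varepsilon'$ the law with density $e^{\alpha X}/Ee^{\alpha X}$. This is a product law whose factors have densities $1+\alpha\zeta_i/\sqrt N+O(\alpha^2/N)$. Couple the coordinates independently, with $P(\varepsilon_i'\ne\varepsilon_i)=O(\alpha/\sqrt N)$.

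Then $G'(x)-G(x)$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean is $\alpha H(x)+o(1)$ and its variance is $O(\alpha/\sqrt N)$. The corresponding statements hold for its gradient. Bernstein's inequality on a polynomial net makes a deviation of $N^{-1/8}$ negligible.

The likelihood ratio has second moment at most $e^{C\alpha^2}=n^{O(1)}$. By Cauchy–Schwarz, $P(\varepsilon'\notin\mathcal G)$ is negligible.

Finally, $\log Ee^{\alpha X}=\frac12\alpha^2\ell(H)+o(1)$. If the coupling succeeds and $|X|\le M'$, then $\ell(G')\le\alpha\ell(H)+M'+1$. Bounding the likelihood ratio on this event gives (6). ∎

*Proof of Proposition 1.* Choose $\max_Z\theta<\theta_2<\theta_3<\theta_1$. Let $Z'$ be a compact neighbourhood of $Z$, disjoint from $\Gamma$, on which $\theta<\theta_2$.

**Step 1: a model trap.** For $\lambda>1$ let

$$W(x)=x_1+\lambda K_1(x)/\sigma^2.$$

The $x_1$-axis is invariant under the gradient flow of $W$, and on it $W_1=1+\lambda K_{11}/\sigma^2$. Cauchy–Schwarz and the compact support of $\xi$ give $-K_{11}(x)<\sigma^2$ for $x\ne0$. So the first zero of $W_1$ on the axis is a point $(-s,0)$, with $s>0$ and $s\to0$ as $\lambda\downarrow1$.

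The Hessian of $W$ there is diagonal, with entries

$$-\lambda s\,(K_{1111}(0)+O(s))/\sigma^2\qquad\text{and}\qquad-\lambda s\,(K_{1122}(0)+O(s))/\sigma^2.$$

Both are negative for small $s$, because $K_{1111}(0)=\int E\xi_{11}^2>0$ and $K_{1122}(0)=\int E\xi_{12}^2>0$. Fix such a $\lambda$, with also $\lambda^2\max_{Z'}\theta<\theta_2$.

The flow from $(-3,0)$ converges to this nondegenerate maximum. Gronwall's inequality, followed by contraction near the maximum, gives a $\delta_0\in(0,1)$ with the following property. Any sequence that starts within $\delta_0$ of $(-3,0)$, and takes steps $\eta'(\nabla W+v)$ with $0<\eta'\le\delta_0$ and $|v|\le\delta_0$, stays in $B(0,4)$ forever.

**Step 2: typical sites.** Tile the rescaled torus by square *cells* of side between $1/2$ and 1. In each cell meeting $Z'/h$, fix a $\delta_1$-net of boundedly many *sites*, where $\delta_1=\delta_0/10$.

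For a site $p$, put $T=\Lambda a(hp)$. Given constants $M$ and $\delta_2$, put $T_0=100(M+1)/\delta_0$ and $M_1=T_0+M+1$. Call $p$ *typical* if:

- (T1) $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ are at most $M$ on $B(p,20)$;
- (T2) in case $T<T_0$, the set of radii $\{|x-p|:x\in B(p,11),\ |V(x)|\le2\delta_2\}$ has length at most 1.

The derivatives of $G$ up to order four have bounded variance. By Sobolev's and Markov's inequalities, (T1) fails with probability at most $C/M^2$.

Suppose (T1) holds and (T2) fails. Then $V$ is $M_1$-Lipschitz on $B(p,20)$. We can choose at least $M_1/(4\delta_2)$ points with $|V|\le2\delta_2$ whose radii are $2\delta_2/M_1$-separated. Discs of radius $\delta_2/M_1$ around them show that $\{|V|\le3\delta_2\}\cap B(p,12)$ has area at least $c\delta_2/M_1$.

The covariance matrix of $\nabla G(x)$ tends to $\sigma^2$ times the identity. By the bivariate Berry–Esseen theorem, the expected area of that set is at most $C\delta_2^2+o(1)$. This case therefore has probability at most $CM_1\delta_2+o(1)$.

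Call a cell *good* if all its sites are typical. Taking $M$ large and then $\delta_2$ small, we can bound the probability of a bad cell by any fixed $\pi_0>0$. Goodness has a bounded range of dependence. Consider self-avoiding chains of $l$ cells, with consecutive cells touching. The probability that some such chain is at least half bad is at most $n\,16^l\pi_0^{cl}$. We fix $\pi_0$ so small that this is at most $ne^{-l}$. Outside a negligible event, every chain with $l\ge\log^2n$ is then at least half good.

**Step 3: the capture inequality.** Fix a pixel $i$ and a site $p$ with $|x_i-p|\ge30$. All events below include the regularity of $i$. We claim that, up to a negligible additive term,

$$P\big(p\text{ is typical and the trajectory visits }B(p,\delta_1)\big)\le h^{-\theta_2}\,P\big(\text{it eventually stays in }B(p,10)\big). \tag{7}$$

Work on the event on the left, intersected with $\mathcal G$. By Lemma 1, every iterate in $B(p,20)$ is relaxed.

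*Case $T\ge T_0$.* Let $e$ be the direction of $b(hp)$. By (3) and (T1), each step in $B(p,20)$ has the form $\eta T(e+v)$ with $|v|\le\delta_0/100$.

After first entering $B(p,3)$, the trajectory therefore advances a distance 10 along an almost straight line. Its potential then exceeds the maximum of $\Phi$ on $B(p,3)$ by more than 1. By (4), it never returns. Its visit to $B(p,\delta_1)$ occurs during this first passage, so its first entry point into $B(p,3)$ is within $\delta_0$ of $p-3e$.

Apply Lemma 2 with $\ell(g)=-\partial_eg(p)$ and $\alpha=\lambda T/\sigma^2$. Only pixels in $B(p,1)$ change, so the trajectory is unchanged up to that entry point. Take coordinates centred at $p$ with first axis $e$. Then $H=K_1$, and the new steps are $\eta T(\nabla W+v)$ with $|v|\le\delta_0$. By Step 1, the new trajectory stays in $B(p,4)$.

Here $\ell(H)=\sigma^2$ and $|X|\le M$. The factor in (6) is

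$$\exp\Big(\frac{\lambda^2T^2}{2\sigma^2}+O(T)\Big)=h^{-\lambda^2\theta(hp)+o(1)}\le h^{-\theta_2}.$$

*Case $T<T_0$.* Now $|V|$ and $\|\nabla V\|$ are at most $M_1$ on $B(p,20)$. For each $\varrho\in[6,10]$, consider the first step that enters $B(p,\varrho)$. By (T2), radii of total length at least 3 are first crossed by steps starting where $|V|>\delta_2$.

By (3) and (4), each such step raises $\sqrt NF$ by at least $\eta\delta_2^2/4$. The rise between any two visits to $B(p,11)$ is at most $23M_1$. So there are at most $92M_1/(\eta\delta_2^2)$ such steps, and one of them moves inward by at least $3\eta\delta_2^2/(92M_1)$.

Let $x_*$ be the start of this step, $\varrho$ a radius that it is the first to cross, and $\nu$ the inward radial unit field. Then

$$V(x_*)\cdot\nu(x_*)\ge\delta_3:=\frac{\delta_2^2}{40M_1},\qquad|x_*-p|=\varrho+o(1),$$

and no iterate up to $x_*$ lies in $B(p,\varrho)$. Moreover, $V\cdot\nu\ge\delta_3/2$ on the disc $B_*=B(x_*,\delta_3/(4M_1))$.

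Choose a constant $\delta_4\in(0,1/3)$ with

$$4\delta_4\big(1+3(M_1+1)/\delta_3\big)<\delta_3/(4M_1).$$

Let $R$ be the largest multiple of $\delta_4$ not exceeding $\varrho$. It has boundedly many possible values. We split the event according to this value and treat $R$ as fixed.

Use Lemma 2 with $\ell(g)=\int_{B(p,R-2)}g$. Only pixels in $B(p,R-1)$ change, so the trajectory is unchanged up to $x_*$. The function $H$ is radial about $p$. With $p$ as origin, the divergence theorem gives

$$\nabla H(x)\cdot\nu(x)=\oint_{|s|=R-2}K(x-s)\,\frac{s\cdot x}{|s||x|}\,|ds|.$$

This is positive for $R-1\le|x|<R$ and zero for $|x|\ge R$. Choose a constant $\alpha$ such that $\alpha\nabla H\cdot\nu\ge2M_1$ on the ring $R-3\delta_4\le|x|\le R-\delta_4$.

While the new trajectory is in $B_*$, each step moves inward by at least $\eta\delta_3/3$ and sideways by at most $\eta(M_1+1)$. By the choice of $\delta_4$, it reaches radius $R-2\delta_4$ before it can leave $B_*$. Every step in the ring moves inward, so it stays in $B(p,R)$ forever.

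Since $|X|\le CM$, the factor in (6) is bounded. Summing over $R$ proves (7).

**Step 4: summation.** Put $L=h^{-\theta_3}$ and fix a large integer $J$. Let $o$ be the centre of a cell meeting $Z/h$, with $|x_i-o|>2JL+40$. Let $q_j$ be the probability that pixel $i$ is regular and its trajectory enters $B(o,2jL)$.

For $j<J$, such a trajectory crosses the annulus between radii $2jL$ and $(2j+1)L$. By Step 2, it passes within $\delta_1$ of at least $cL$ typical sites in $B(o,(2j+1)L+2)$.

Sum (7) over all sites in this disc. A trajectory can eventually stay in $B(p,10)$ for only boundedly many of them. If it does so for any, it enters $B(o,2(j+1)L)$. Hence, up to a negligible term,

$$cL\,q_j\le Ch^{-\theta_2}q_{j+1}.$$

Since $\theta_3>\theta_2$, a large fixed $J$ gives $q_1\le n^{-3}$. A union bound over $i$ and $o$ completes the proof, because $JLh=o(h^{1-\theta_1})$. ∎

### 3.3. Sliding

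In the next two lemmas $\mu<\infty$, so $\Lambda\asymp\sqrt{\log n}$. The set $Z$ is compact and disjoint from $\Gamma$, and $a>0$ on $Z$.

**Lemma 3.** *Let $l=\log n$. With probability $1-O(1/n)$, the following holds for every iterate $x\in Z/h$ of a regular pixel. If the trajectory later leaves $B(x,l)$, its first exit point is*
$$x+l\Big(\frac{b(hx)}{|b(hx)|}+o(1)\Big).$$

*Proof.* Fix $\delta>0$, and give each cell a net of mesh $1/\log n$. Call a cell *loud* if $|\nabla G|>\delta\sqrt{\log n}$ at one of its net points. By Hoeffding's inequality, this has probability at most $n^{-c\delta^2}$ for large $n$. Loudness has a bounded range of dependence. So, with probability $1-O(1/n)$, every disc of radius $2l$ meets at most $J$ loud cells, for a constant $J=J(\delta)$.

On $\mathcal G$, each relaxed step from any other cell makes an angle $O(\delta)$ with $b(hx)$. The unrelaxed steps have total length $o(1)$.

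Follow the trajectory up to its exit. Whenever it enters a loud cell, skip to its last visit to that cell before the exit. This writes the displacement as a sum of steps within angle $O(\delta)$ of $b(hx)$, plus a vector of length $O(J)$. Since $\delta$ is arbitrary, the lemma follows. ∎

In image units, successive exit points thus form an Euler polygon for $b/|b|$, with vanishing step and error. By Gronwall's inequality, a trajectory follows any fixed compact flow arc on which $b\ne0$, within $o(1)$, for as long as it keeps leaving discs. While advancing $L\ge l$ windows, it comes within distance 2 of only $O(L\log n)$ cells.

A *search* is a procedure that follows the trajectories of finitely many pixels. It chooses each pixel using only the trajectories already seen, and abandons irregular pixels at once.

**Lemma 4.** *Let $\mathcal Q$ be a deterministic set of cells meeting $Z/h$. Let $U$ be the number of them that lie within distance 2 of an iterate of a search. The probability that a regular pixel followed by the search has its output in a cell of $\mathcal Q$ is at most $h^{\min_Z\theta-o(1)}EU$, up to a negligible term.*

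*Proof.* On $\mathcal G$, equation (3) gives $V=o(1)$ at such an output. Also $\|\nabla V\|=O(\log n)$. So the cell $Q$ containing the output satisfies the event $S_Q$ that $|V|\le C$ at one of its $O(\log^2n)$ net points.

At that point $x$, the derivative of $G$ in the direction of $b(hx)$ is at most $-\Lambda a(hx)+C$. This derivative has variance $\sigma^2+o(1)$ and summands of size $O(N^{-1/2})$. Bernstein's inequality gives $P(S_Q)\le h^{\min_Z\theta-o(1)}$.

The event $S_Q$ depends only on pixels within distance 1 of $Q$. The search reads none of these until it has an iterate within distance 2 of $Q$. The event that it ever has such an iterate is therefore independent of $S_Q$. Sum over $Q$. ∎

*Proof of Theorem 1.* We may assume the pixel is regular, since $\varepsilon_0$ is arbitrary when the noise is unbounded.

(a) The upper bound is Proposition 1 for a small disc $Z$ about $t$. For the lower bound, take $0<\delta<\theta(t)$, and let $\mathcal Q$ consist of the cells within $h^{-\theta(t)+\delta}$ windows of $t/h$. The trajectory stays within $o(1)$ of $t$, so Lemma 3 gives $EU=O(h^{-\theta(t)+\delta}\log n)$. Choose $Z$ so small that $\min_Z\theta>\theta(t)-\delta/2$, and apply Lemma 4.

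(b) Choose $s'>s_+$, arbitrarily close to $s_+$, with $a(\gamma(s'))<\mu$. By Proposition 1, the trajectory avoids a small disc about $\gamma(s')$. By Lemma 3, it then stays within $o(1)$ of $\gamma([0,s'])$ and comes near only $O(h^{-1}\log n)$ cells.

If $0\le s''<s_-$, then $\theta$ is bounded below by a constant greater than 1 near $\gamma([0,s''])$. By Lemma 4, the output avoids this neighbourhood with probability tending to one. Now let $s''\uparrow s_-$ and $s'\downarrow s_+$.

In both parts, the exceptional events contribute $O(h^{-2}/n)=o(1)$ to $EU$. The claim about $\hat I$ follows from Lemma 1. ∎

## 4. Noise-Guided Segmentation

### 4.1. Algorithm

1. *Mean shift:* Compute the output of every pixel with spatial bandwidth $h$.
2. *Boundaries:* Declare a boundary between two lattice neighbours if their outputs, in image units, are more than $\tau$ apart.
3. *Segments:* Join all other neighbouring pairs and take connected components.

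**Theorem 2.** *Assume (A1)–(A4) with $\varepsilon_{\max}<\infty$.*

*(a) Suppose $\mu>a_*$. There is $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0)$ and $\delta>0$, the following holds with probability tending to one. Among pixels at distance at least $\delta$ from $\Gamma$, no boundary is declared, and two pixels share a segment if and only if they share a region.*

*(b) Suppose $\mu<a_*$ and $\Gamma=\emptyset$. For every sufficiently small fixed $\tau$, a boundary is declared with probability tending to one. For general $\Gamma$, a boundary is declared in the same sense near any flow arc of $b$ that avoids $\Gamma$, starts and ends in $\{a<\mu\}$, and meets $\{a>\mu\}$.*

Part (a) allows the jumps to be smaller than both the noise and the intensity bandwidth.

*Proof.* All pixels are now regular.

(a) By Proposition 1 and Lemma 1, the outputs equal $(t_i,r(t_i))+o(1)$, uniformly on each compact set disjoint from $\Gamma$. No boundary is declared there. Any compact subset of a region lies in the interior of a connected compact subset of that region. So the pixels of one region at distance at least $\delta$ from $\Gamma$ share a segment.

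It remains to show that segments do not leak across edges. Let $\Sigma$ be the union of the closures of the graphs of $r$ over the regions and the set

$$\{(t,(r_+(t)+r_-(t))/2):t\in\Gamma\}.$$

These pieces are compact and disjoint. We claim that, on $\mathcal G$, every critical point with $F\ge c_0$ lies within $o(1)$ of $\Sigma$ in image units.

Otherwise, a subsequence of such points converges to some $(t,y)\notin\Sigma$. We may assume that their signed distances from $\Gamma$, in windows, converge to $d\in[-\infty,\infty]$.

If $|d|\ge1$, the limiting window lies on one side of $\Gamma$, where $r$ has some limit $r_0$. Then $\psi(y-r_0)>0$ and $\psi'(y-r_0)=0$. By (2), $y=r_0$, a contradiction.

If $|d|<1$, convergence of Riemann sums shows that $(d,y)$ is a critical point, with positive value, of

$$F_\infty(d,y)=\int_{s_1>-d}m(s,y-r_+)\,ds+\int_{s_1<-d}m(s,y-r_-)\,ds .$$

Put $g_d(u)=\int m((d,s_2),u)\,ds_2$. The equation $\partial_dF_\infty=0$ reads $g_d(y-r_+)=g_d(y-r_-)$. If this common value is positive, (2) gives $y=(r_++r_-)/2$.

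If it is zero, then $m(s,y-r_\pm)=0$ for $|s|\ge|d|$. The $u$-derivative of $m$ also vanishes there, since $m\ge0$. Say $d\ge0$. Then $F_\infty=\psi(y-r_+)$ and $\partial_yF_\infty=\psi'(y-r_+)$ at our point, so $y=r_+$. Each case contradicts $(t,y)\notin\Sigma$, and the claim follows.

Let $\tau_0$ be the least distance between two pieces of $\Sigma$, or 1 if $\Gamma=\emptyset$. Joined neighbours have outputs near the same piece. The same is then true of whole segments, which proves (a).

(b) Let $\gamma:[0,s_2]\to\mathbb T^2$ be such an arc, with $a(\gamma(s_1))>\mu$. One exists when $\Gamma=\emptyset$: follow the flow forward and backward from a maximizer of $a$, and use the boundedness of $|\nabla r|^2$.

Choose a closed disc $Z$ about $\gamma(s_1)$, disjoint from $\Gamma$, with $\min_Z\theta>1$. The arc is injective. So its two parts outside the concentric disc of half the radius, before and after time $s_1$, are a positive distance $\tau_1$ apart.

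Take a lattice path of at most $n$ pixels that runs along $\gamma([0,s_1])$ within $o(1)$. Apply Proposition 1 at $\gamma(s_2)$, together with Lemma 3. With probability $1-O(1/n)$, each of these trajectories follows $\gamma$ forward, stays within $o(1)$ of the arc, and comes near $O(h^{-1}\log n)$ cells.

Call a pixel with output outside $Z$ *early* or *late*, according to which of the two parts its output is near. The first pixel is early, by Proposition 1. The last is late unless its output lies in $Z$.

Now bisect the path. Follow its two end pixels and its middle pixel, keep the half with one early and one late end, and repeat. Stop if an output lies in $Z$. This search follows $O(\log n)$ pixels, so $EU=O(h^{-1}\log^2n)$. By Lemma 4, with probability tending to one it finds no output in $Z$.

The search then ends at two neighbours, one early and one late. Their outputs are at least $\tau_1-o(1)$ apart. ∎

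### 4.2. Bandwidth Estimation

Suppose $a_*>0$. The level $\mu_n$ decreases as $h$ increases, and $h=\kappa h_c$ gives $\mu=a_*/\kappa^4$. Passing to subsequences, we see that Theorem 2(a) covers every sequence with

$$n^{-1/2+c}\le h\le(1-c)\,h_c,\qquad h_c=\Big(\frac{\sigma^2\log n}{4\beta^2a_*^2\,n}\Big)^{1/8}.$$

Theorem 2(b) applies to $h=\kappa h_c$ for each fixed $\kappa>1$. A spatial bandwidth of order $n^{-1/7}$, as in [11], is asymptotically on the safe side.

The formula uses the same two inputs as the rule in [11]: derivatives of the regression function, and the law of the residuals. They may be estimated from the image being segmented.

**Corollary.** *Assume (A1)–(A3), bounded noise and $a_*>0$. Let $\hat h_c$ be any estimate with $\hat h_c/h_c\to1$ in probability. Fix $q>1$, and let $\hat h$ be the largest integer power of $q$ not exceeding $\hat h_c/q$. Then the conclusion of Theorem 2(a) holds with bandwidth $\hat h$.*

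*Proof.* With probability tending to one, $\hat h$ is one of at most three deterministic values in $[q^{-3}h_c,\ q^{-1/2}h_c]$. Apply Theorem 2(a) to each and take a union bound. ∎

## 5. Results for Ramps and Blurred Edges

We now apply Theorem 1 to the structures that caused trouble in [11].

**Linear ramps.** Where $r$ is affine, $b=0$. Under (A4), each pixel there moves at most $h^{1-o(1)}$ in probability, whatever the slope. Steps of fixed height come from changes of slope.

**Curved ramps.** Suppose that $r(t)=\rho(t_1)$ on a strip, so that $a=|\rho'\rho''|$. Consider a maximal interval on which $a>\mu$, with $a<\mu$ just beyond both ends. In the limit, its pixels all move to the flatter end. The filtered image is constant on the interval. It jumps at the steeper end, by the whole change of $\rho$ across the interval. Each such interval produces exactly one step.

**Blurred edges.** Let $\rho$ be a step of height $A$ blurred by a Gaussian of width $w$. With $\varphi$ the standard normal density,

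$$a(ws)=A^2w^{-3}\,|s|\,\varphi(s)^2.$$

This vanishes at the centre of the edge and has one hump on each side. If $\mu$ is above the humps, the edge is reproduced faithfully. If $\mu$ is below them and the strip contains the set $\{a\ge\mu\}$ in its interior, both flanks slide outward while a central band stays in place. The limit then has a strip of intermediate intensities between two false jumps. This agrees with the spurious region on a blurred edge in Figure 2 of [11].

## 6. Discussion and Conclusions

In the regression model, the population density has no isolated modes, and the output of mean shift is decided by smoothing bias and noise together. Bias pulls pixels toward flatter places. Noise holds them wherever $|\nabla^2r\,\nabla r|$ is below the friction level. This balance gives the limiting filter and a critical bandwidth with its exact constant. It also shows that a bandwidth can fail by averaging away too much noise.

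The results have four limitations.

1. They are asymptotic, and we report no experiments.
2. The intensity bandwidth is fixed, and the kernel is smooth and compactly supported. Gaussian and Epanechnikov kernels, locally adaptive bandwidths and the case $\mu=0$ are not covered.
3. The merging tolerance is fixed in image units. We do not analyze the tolerance of half a bandwidth used in [11].
4. Junctions are excluded, and Theorem 2 needs bounded noise. Its part (b) produces a false boundary, but does not assert that this boundary closes up and splits a region.

The condition $a(t)<\mu$ is local. It suggests a locally adaptive bandwidth proportional to $a(t)^{-1/4}$. A varying bandwidth creates a drift of its own, however, and we leave the analysis of such a rule open.

## References

[1] E. Arias-Castro, D. Mason and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.*, 17, 2016.

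[2] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.

[3] A. Buades, B. Coll and J.-M. Morel. The staircasing effect in neighborhood filters and its solution. *IEEE Trans. Image Process.*, 15(6):1499–1505, 2006.

[4] R. M. Burton and M. Keane. Density and uniqueness in percolation. *Comm. Math. Phys.*, 121:501–505, 1989.

[5] J. E. Chacón. A population background for nonparametric density-based clustering. *Statist. Sci.*, 30(4):518–532, 2015.

[6] D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE Trans. PAMI*, 24(5):603–619, 2002.

[7] D. S. Fisher. Collective transport in random media: from superconductors to earthquakes. *Phys. Rep.*, 301:113–150, 1998.

[8] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory*, 21:32–40, 1975.

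[9] D. Garreau. How to scale hyperparameters for quickshift image segmentation. arXiv:2201.09286, 2022.

[10] F. Nazarov, M. Sodin and A. Volberg. Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.*, 17:887–935, 2007.

[11] M. Singh and N. Ahuja. Regression based bandwidth selection for segmentation using Parzen windows. *Proc. ICCV*, 2003.
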